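\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Sub}{\mathbf{S}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Tr}{\mathbf{A}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\PL}{\text{\L}}
\newcommand{\prox}{\texttt{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Convergence Proof for Parameter-free Decentralized Three-Operator Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the parameter-free algorithm of Chen, Kuruzov, Scutari, and Gasnikov for composite convex optimization over a network, with losses that are only locally smooth. We give a short, self-contained proof that the iterates are bounded and that the primal-dual gap decays as $\mathcal O(1/k)$. Its core is two expansions of the same square. The original theorem is false as printed, so we prove it with three corrections, which concern the common stepsize, the local Lipschitz constant, and the size of the set defining the gap. Counterexamples show that none of them can be dropped.
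\end{abstract}

\section{Introduction}
A network of $m$ agents is to solve
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in\R^d}\ \frac1m\sum_{i=1}^m f_i(x)+r(x),
\end{equation}
where agent $i$ holds the convex, locally smooth loss $f_i$, and all agents know the convex, possibly nonsmooth function $r$.

Chen, Kuruzov, Scutari, and Gasnikov~\cite{CKSG} proposed for \eqref{eq:P} a decentralized three-operator splitting method, global\_DATOS. Every agent backtracks on its own loss, and the network adopts the smallest of the resulting stepsizes. Their main result \cite[Thm.~1]{CKSG} asserts that the iterates are bounded, and that on a bounded set containing them the ergodic primal-dual gap is at most
\begin{equation}\label{eq:claim}
\frac1k\cdot\frac{8R_0^2}{\min\left(\alpha^{-1},\delta/(2L^k)\right)} .
\end{equation}
Here $R_0$ is the initial distance to a saddle point, $\alpha^{-1}$ is the initial stepsize (the superscript is an iteration index), $\delta$ is the backtracking parameter, and $L^k$ is a local Lipschitz constant.

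\subsection{Main contributions}
\textit{1. A short proof:} The proofs in \cite{CKSG} and in its extended version \cite{CKS} split the one-step gap at the new iterate, and then regroup several inner products until a residual cancels. We split it at the comparison point. Each half is then bounded by expanding one square, and the update rule says that the two squares are equal. At a saddle point both halves are nonnegative, so the same two inequalities bound the primal iterates. The last trial point rejected by the line search is a reflection through the accepted one. It is therefore bounded too, which keeps the stepsize away from zero. The complete argument is Sec.~\ref{sec:proof}.

\textit{2. A corrected statement:} We do not prove \cite[Thm.~1]{CKSG} verbatim, because it is false. We keep its class of functions, its updates, its gap function, and its averages. We assume that a saddle point exists, as its proof does, and we make three corrections.
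\begin{itemize}
\item[\textbf{C1}] The constant $8$ in \eqref{eq:claim} is valid on the explicit set given in \cite{CKSG}, but the dual iterates may leave that set. Containing them costs a factor $\kappa$ that measures the total decrease of the stepsize. This factor is optimal up to an absolute constant.
\item[\textbf{C2}] The constant $L^k$ must take into account the last trial point that an agent rejects.
\item[\textbf{C3}] The common stepsize must satisfy the descent inequality. In \cite{CKSG} this is said to follow from taking the minimum. It does not, and the iterates can then diverge. Testing the minimum again repairs this, at the price of finitely many scalar broadcasts in the whole run.
\end{itemize}
Sec.~\ref{sec:examples} gives one counterexample for each correction. The proof does not depend on that section.

\subsection{Related works}
\textit{1. Centralized splitting methods:} Three-operator splitting is due to Davis and Yin~\cite{DY}. The closest earlier work is that of Pedregosa and Gidel~\cite{PG}. They introduced the backtracking iteration \eqref{eq:split} and proved, for globally smooth losses, the averaged inequality \eqref{eq:avg} that we rederive. Recent gap estimates for constant stepsizes include \cite{NSJM,DaiYan}. The individual devices we use are known. Inequality \eqref{eq:half1} is a form of the proximal gradient inequality \cite{BT}. The shared square is a squared distance in the Davis--Yin fixed-point variable. Splitting a gap into two nonnegative parts at a saddle point appears, for example, in \cite{MP}. Bounding the iterates before the stepsizes is the usual way to handle local smoothness \cite{MM}. The concavity argument for enlarging the set in a restricted gap appears in \cite{AHLL}.

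\textit{2. Adaptive decentralized methods:} The algorithm and its lifted formulation are those of \cite{CKSG}, which builds on \cite{OV}. The extended version \cite{CKS} allows nonmonotone stepsizes and establishes linear rates under further assumptions. Our examples address \cite{CKSG} only. Distributed line searches for other primal-dual iterations under local smoothness are developed in \cite{ADT,ADTT}.

\section{The Algorithm and Its Analysis}
The standing hypotheses are the following.

\begin{assumption}\label{ass:f}
Each $f_i:\R^d\to\R$ is convex and has a locally Lipschitz gradient. The function $r$ is proper, convex, and lower semicontinuous.
\end{assumption}

\begin{assumption}\label{ass:W}
The network is a connected undirected graph, and $W=(1-c)I+c\widetilde W$ with $c\in(0,1/2)$. The matrix $\widetilde W$ is symmetric and doubly stochastic, and its positive entries are exactly those on the diagonal and on the edges.
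\end{assumption}

Thus $0\prec W\preceq I$, and $I-W$ has null space $\operatorname{span}(\mathbf 1)$. Matrices carry the Frobenius inner product and norm. For $\X\in\R^{m\times d}$ with rows $x_i$, put $F(\X):=\sum_i f_i(x_i)$ and $R(\X):=\sum_i r(x_i)$.

\subsection{The three-operator splitting}
Let $\PL:=(I-W)^{1/2}$ and $M:=W^{1/2}$. For $\T=[\T_1;\T_2]\in\R^{2m\times d}$, define
\[
\widetilde F(\T):=F(\T_1),\qquad \widetilde R(\T):=R(\T_1)+\iota_{\{0\}}(\T_2),
\]
where $\iota$ denotes an indicator function. Let $V$ be the subspace $\{\T:\PL\T_1+M\T_2=0\}$, and let $P$ be the orthogonal projector onto $V$. Problem \eqref{eq:P} amounts to minimizing $\widetilde F+\widetilde R$ over $V$, and the associated Lagrangian is
\[
\Lag(\T,\Sub):=\widetilde F(\T)+\iota_V(\T)+\ip{\Sub}{\T}-\widetilde R^*(\Sub).
\]
It is finite on $\dom\Lag:=V\times\dom\widetilde R^*$. A saddle point $(\T^*,\Sub^*)\in\dom\Lag$ has $\T^*\in V\cap\dom\widetilde R$. Hence $\T^*=[\X^*;0]$, where all rows of $\X^*$ equal one vector $x^*$.

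Starting from $\T_\A^0=\T_\B^0=[\X^0;0]$ and any $\Sub^0$, the method is
\begin{subequations}\label{eq:split}
\begin{align}
\T_\A^{k+1}&=P\big(\T_\B^k-\alpha^k\Sub^k-\alpha^k\nabla\widetilde F(\T_\B^k)\big),\label{eq:sA}\\
\T_\B^{k+1}&=\prox_{\alpha^k\widetilde R}\big(\T_\A^{k+1}+\alpha^k\Sub^k\big),\label{eq:sB}\\
\Sub^{k+1}&=\Sub^k+(\T_\A^{k+1}-\T_\B^{k+1})/\alpha^k.\label{eq:sS}
\end{align}
\end{subequations}

\subsection{The decentralized form and the stepsize}
Since $\PL^2+M^2=I$, the projector is
\[
P=I-\begin{bmatrix}\PL\\ M\end{bmatrix}\begin{bmatrix}\PL& M\end{bmatrix}
=\begin{bmatrix}W&-\PL M\\-\PL M&I-W\end{bmatrix}.
\]
By \eqref{eq:sB}, $\T_\B^k$ has the form $[\X^k;0]$. Put $\D^k:=-M^{-1}\PL\Sub_2^k$, and define the trial point
\begin{equation}\label{eq:trial}
\Tr^k(\alpha):=W\X^k-\alpha W\big(\nabla F(\X^k)+\Sub_1^k+\D^k\big),
\end{equation}
with rows $a_i^k(\alpha)$. Substituting $P$ in \eqref{eq:split} gives $\T_{\A,1}^{k+1}=\Tr^k(\alpha^k)$ and
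\begin{equation}\label{eq:dec}
\begin{aligned}
\X^{k+1}&=\prox_{\alpha^kR}(\T_{\A,1}^{k+1}+\alpha^k\Sub_1^k),\\
\Sub_1^{k+1}&=\Sub_1^k+(\T_{\A,1}^{k+1}-\X^{k+1})/\alpha^k,\\
\D^{k+1}&=W\D^k+(I-W)\big(\tfrac{1}{\alpha^k}\X^k-\nabla F(\X^k)-\Sub_1^k\big).
\end{aligned}
\end{equation}
With $\Sub_2^0=0$, these are the updates of \cite[Alg.~1]{CKSG}.

Fix $\alpha^{-1}>0$ and $\delta\in(0,1]$. At iteration $k$, agent $i$ \emph{accepts} $\alpha$ if $y=a_i^k(\alpha)$ satisfies
\begin{equation}\label{eq:test}
f_i(y)-f_i(x_i^k)-\ip{\nabla f_i(x_i^k)}{y-x_i^k}\le\frac{\delta}{2\alpha}\|y-x_i^k\|^2,
\end{equation}
and \emph{rejects} it otherwise. By the descent lemma, \eqref{eq:test} holds if $\nabla f_i$ is $(\delta/\alpha)$-Lipschitz on the segment $[x_i^k,y]$. The trial points stay bounded as $\alpha\downarrow0$, so all agents accept every sufficiently small $\alpha$.

In the \emph{single-pass rule} of \cite{CKSG}, each agent halves $\alpha^{k-1}$ until it accepts, and $\alpha^k$ is the minimum of the results. In the \emph{repeated rule}, this pass is restarted from the minimum until a pass leaves the stepsize unchanged. The proof uses only two properties of the stepsizes.

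\smallskip\noindent\textbf{(H1)} $\alpha^k=2^{-j}\alpha^{k-1}$ for an integer $j\ge0$, and if $j\ge1$ then some agent rejects $2\alpha^k$.

\smallskip\noindent\textbf{(H2)} The descent inequality \cite[Eq.~(8)]{CKSG} holds:
\[
\begin{aligned}
\widetilde F(\T_\A^{k+1})\le{}&\widetilde F(\T_\B^k)+\ip{\nabla\widetilde F(\T_\B^k)}{\T_\A^{k+1}-\T_\B^k}\\
&+\frac{\delta}{2\alpha^k}\|\T_\A^{k+1}-\T_\B^k\|^2 .
\end{aligned}
\]

Both rules satisfy (H1). The repeated rule satisfies (H2), as one sees by summing \eqref{eq:test} over $i$. The single-pass rule satisfies (H2) whenever $\alpha^k=\alpha^{k-1}$, but may violate it otherwise (Sec.~\ref{sec:ex3}).

\subsection{Convergence guarantees}
As in \cite{CKSG}, progress is measured by the partial primal-dual gap \cite{CP}
\[
\mathcal G_{\mathcal B_T\times\mathcal B_S}(\T',\Sub'):=\sup_{\Sub\in\mathcal B_S}\Lag(\T',\Sub)-\inf_{\T\in\mathcal B_T}\Lag(\T,\Sub'),
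\]
evaluated at the averages
\[
(\overline\T_\A^k,\overline\Sub^k):=\frac1{\theta^k}\sum_{t=1}^k\alpha^{t-1}(\T_\A^t,\Sub^t),\qquad\theta^k:=\sum_{t=1}^k\alpha^{t-1}.
\]
Let $L^k$ be the largest of the Lipschitz constants of $\nabla f_i$ on the segments $[x_i^t,a_i^t(2\alpha^t)]$, over all $i$ and $0\le t<k$. We read $\delta/0$ as $\infty$. Given a saddle point, put
\[
R_0^2:=\|\T_\B^0-\T^*\|^2+(\alpha^0)^2\|\Sub^0-\Sub^*\|^2 .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f}--\ref{ass:W} and (H1)--(H2) hold, and let $(\T^*,\Sub^*)$ be a saddle point of $\Lag$ with $R_0>0$.

\textbf{(a)} The sequence $\{\T_\A^k,\Sub^k\}_k$ is bounded. The stepsize is eventually equal to a constant $\alpha^\infty\ge\min(\alpha^{-1},\delta/(2L))$, where $L$ is a common Lipschitz constant of the $\nabla f_i$ on the closed ball of radius $5R_0$ about $x^*$.

\textbf{(b)} Let $\kappa:=\max\{1,\alpha^0/(2\alpha^\infty)\}$. For $\lambda\ge1$, let $\mathcal B^\lambda:=\mathcal B_T^\lambda\times\mathcal B_S^\lambda$, where
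\[
\begin{aligned}
\mathcal B_T^\lambda&:=\{\T:\|\T-\T^*\|\le3\lambda R_0/\sqrt2\},\\
\mathcal B_S^\lambda&:=\{\Sub:\alpha^0\|\Sub-\Sub^*\|\le3\lambda R_0/\sqrt2\}.
\end{aligned}
\]
Then (i) $(\T^*,\Sub^*)\in\mathcal B^\lambda$; (ii) if $\lambda\ge\kappa$, then $(\T_\A^k,\Sub^k)\in\operatorname{int}\mathcal B^\lambda$ for all $k\ge0$; and (iii) for all $\lambda\ge1$ and $k\ge1$,
\begin{equation}\label{eq:rate}
\mathcal G_{\mathcal B^\lambda}(\overline\T_\A^k,\overline\Sub^k)\le\frac{\lambda}{k}\cdot\frac{8R_0^2}{\min\left(\alpha^{-1},\delta/(2L^k)\right)} .
\end{equation}
\end{theorem}

For $\lambda=1$, \eqref{eq:rate} is the bound \eqref{eq:claim}, and $\mathcal B^1$ contains the ellipsoid of radius $2R_0$ used in \cite[Eq.~(36)]{CKSG}. If the stepsize is halved at most once after iteration $0$, then $\kappa=1$, and (i)--(iii) hold together with the constant $8$. In general, (a) gives $\kappa\le\max\{1,\alpha^0L/\delta\}$. The case $R_0=0$ is trivial: by \eqref{eq:bounds} below all iterates equal the saddle point, so the gap is zero on any neighborhood of it.

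The theorem covers every run of the repeated rule. Each repetition follows a halving, so this rule needs at most $\log_2(\alpha^{-1}/\alpha^\infty)$ additional min-consensus rounds in total, and no additional exchange of vectors. The theorem also covers every run of the single-pass rule in which (H2) holds. If the losses are globally smooth, (H1) permits only finitely many halvings. The theorem then applies to every single-pass run, with the iterate that follows the last halving as the starting point.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\textit{One iteration:} Fix $(\T,\Sub)\in\dom\Lag$, and let
\[
E^k=E^k(\T,\Sub):=\|\T_\B^k-\T\|^2+(\alpha^k)^2\|\Sub^k-\Sub\|^2.
\]
Write $\alpha=\alpha^k$, and measure the iterates from $(\T,\Sub)$:
\[
\begin{gathered}
a=\T_\A^{k+1}-\T,\qquad b=\T_\B^k-\T,\qquad b'=\T_\B^{k+1}-\T,\\
s=\alpha(\Sub^k-\Sub),\qquad s'=\alpha(\Sub^{k+1}-\Sub).
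\end{gathered}
\]
Then \eqref{eq:sS} reads $a+s=b'+s'$.

Since $a\in V$, the projection \eqref{eq:sA} gives $\alpha\ip{\nabla\widetilde F(\T_\B^k)+\Sub}{a}=\ip{b-a-s}{a}$. Hence, by (H2) and the convexity of $\widetilde F$,
\begin{align}
2\alpha\big[\Lag(\T_\A^{k+1},\Sub)&-\Lag(\T,\Sub)\big]\nonumber\\
&\le2\ip{b-a-s}{a}+\|a-b\|^2\nonumber\\
&=E^k-\|a+s\|^2.\label{eq:half1}
\end{align}
By \eqref{eq:sB}--\eqref{eq:sS}, $\Sub^{k+1}\in\partial\widetilde R(\T_\B^{k+1})$, that is, $\T_\B^{k+1}\in\partial\widetilde R^*(\Sub^{k+1})$. Hence, using $\alpha^{k+1}\le\alpha$,
\begin{align}
2\alpha\big[\Lag(\T,\Sub)-\Lag(\T,\Sub^{k+1})\big]&\le2\ip{b'}{s'}\nonumber\\
&\le\|b'+s'\|^2-E^{k+1}.\label{eq:half2}
\end{align}

\textit{Proof of statement (a):} Take $(\T,\Sub)=(\T^*,\Sub^*)$. The left sides of \eqref{eq:half1} and \eqref{eq:half2} are nonnegative, so $E^{k+1}\le\|a+s\|^2\le E^k\le R_0^2$. Since $\|a\|\le\|a+s\|+\|s\|$, for all $k$ we have
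\begin{equation}\label{eq:bounds}
\begin{gathered}
\|\T_\B^k-\T^*\|\le R_0,\qquad\alpha^k\|\Sub^k-\Sub^*\|\le R_0,\\
\|\T_\A^k-\T^*\|\le2R_0 .
\end{gathered}
\end{equation}
If the stepsize decreases at an iteration $t<k$, then some agent rejects $2\alpha^t$, and the descent lemma forces $2\alpha^tL^k>\delta$. By induction on $t$,
\begin{equation}\label{eq:step}
\alpha^t\ge\min\left(\alpha^{-1},\delta/(2L^k)\right),\qquad0\le t<k.
\end{equation}
The trial point \eqref{eq:trial} is affine in the stepsize and $W\X^*=\X^*$, so
\[
\Tr^t(2\alpha^t)-\X^*=2(\T_{\A,1}^{t+1}-\X^*)-W(\X^t-\X^*).
\]
By \eqref{eq:bounds} this matrix has norm at most $5R_0$. Therefore $L^k\le L$ for all $k$. By \eqref{eq:step}, the stepsize is halved finitely often and $\alpha^\infty$ obeys the stated bound. Now \eqref{eq:bounds} bounds $\Sub^k$ as well.

\smallskip
\textit{Proof of statement (b):} Claim (i) is clear. Claim (ii) follows from \eqref{eq:bounds}, because $\alpha^0/\alpha^k\le2\kappa$ and $2<3/\sqrt2$.

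For (iii), add \eqref{eq:half1} and \eqref{eq:half2}. The two squares cancel, leaving $E^k-E^{k+1}$ on the right. Summing over the first $k$ iterations and applying Jensen's inequality gives
\begin{equation}\label{eq:avg}
g(\T,\Sub):=\Lag(\overline\T_\A^k,\Sub)-\Lag(\T,\overline\Sub^k)\le\frac{E^0(\T,\Sub)}{2\theta^k}.
\end{equation}
This also holds outside $\dom\Lag$, where $g=-\infty$. On $\mathcal B^1$ the triangle inequality gives $\sqrt{E^0}\le R_0+3R_0$, so $g\le8R_0^2/\theta^k$ there. The function $g$ is concave, and it is nonnegative at $z^*:=(\T^*,\Sub^*)$. Hence every $z\in\mathcal B^\lambda$ satisfies
\[
g(z)\le\lambda\,g\big(z^*+(z-z^*)/\lambda\big)\le8\lambda R_0^2/\theta^k .
\]
Bounding $\theta^k$ from below by \eqref{eq:step} yields \eqref{eq:rate}.\hfill$\square$

\section{Counterexamples}\label{sec:examples}
This section shows why the statement had to change. All examples run \cite[Alg.~1]{CKSG} as printed, with $\Sub^0=0$ and an arbitrary $\delta\in(0,1]$.

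First, a saddle point must be assumed, although \cite{CKSG} asks only that the objective be bounded below. For $m=d=1$, $f_1(x)=e^x$, $r=0$, $x^0=0$, and $\alpha^{-1}=\delta$, the iterates are $x^{k+1}=x^k-\delta e^{x^k}$, and they tend to $-\infty$.

In the three examples below, the functions $f_i$ and $r$ are nonnegative and vanish at the origin. Thus $(\T^*,\Sub^*)=(0,0)$ is a saddle point.

\subsection{The factor $\kappa$ is necessary (C1)}
The passage from Eq.~(34) to Eq.~(35) in \cite{CKSG} replaces $\alpha^k$ by $\alpha^0$ in the dual bound of \eqref{eq:bounds}. No other choice of the set can make up for this.

Take $m=2$, $d=1$, $r=0$, $f_1=0$, and $f_2(x)=\frac{\delta N}{2}\max(x,0)^2$, where $N$ is a large power of two. Let
\[
W=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix},\quad\X^0=\begin{bmatrix}6\\-2\end{bmatrix},\quad\sigma=\begin{bmatrix}1\\-1\end{bmatrix},\quad\alpha^{-1}=1 .
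\]
Then $R_0^2=40$, $\alpha^0=1$, $\X^1=(4,0)^\top$, and $\D^1=2\sigma$. Next, $a_2^1(\alpha)=1+\alpha$, so agent $2$ accepts exactly when $\alpha\le1/N$. Hence $\D^2=(N+1)\sigma$. Since $\nabla f_2$ is $\delta N$-Lipschitz, $\alpha^k=1/N$ for all $k\ge1$, and $\kappa=N/2$. Agent $1$ accepts every stepsize, so the two rules coincide and (H2) holds.

Here $\Sub_1^k=0$, and $\Sub_2^k$ stays in $\operatorname{span}(\sigma)$, on which $\PL=M$. Thus $\Sub_2^k=-\D^k$. By \eqref{eq:sS}, $\T_{\A,2}^t=\alpha^{t-1}(\Sub_2^t-\Sub_2^{t-1})$, and by \eqref{eq:bounds}, $\|\Sub^k\|\le NR_0$. Therefore, uniformly in $k\ge1$,
\[
\theta^k\,\overline\T_{\A,2}^k=\Sub_2^1+N^{-2}(\Sub_2^k-\Sub_2^1)=-2\sigma+\mathcal O(1/N).
\]
Let $\mathcal B_T\times\mathcal B_S$ be \emph{any} set that contains the saddle point and the iterates. Test the gap with $\T=0$ and with the iterate $\Sub^2$. For $k\ge N$ we have $\theta^k\le2k/N$, so
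\[
\mathcal G_{\mathcal B_T\times\mathcal B_S}(\overline\T_\A^k,\overline\Sub^k)\ge\ip{\Sub_2^2}{\overline\T_{\A,2}^k}\ge\frac{3N}{\theta^k}\ge\frac{3N^2}{2k}.
\]
Even with the global constant $\delta N$ in place of $L^k$, the bound \eqref{eq:claim} is only $640N/k$. It is exceeded by a factor of at least $3\kappa/640$.

\subsection{Rejected trial points must enter $L^k$ (C2)}
In \cite{CKSG}, $L^k$ is the Lipschitz constant of $\nabla F$ on the convex hull of the accepted segments $[\X^{t-1},\T_{\A,1}^t]$, $1\le t\le k$.

Take $m=d=1$ and $r=0$. Let $f_1(x)=x^2/2$ for $|x|\le1$, and $f_1(x)=|x|-1/2$ otherwise. Start from $x^0=10$ and $\alpha^{-1}=2^j$ with $j\ge4$. For $\alpha\ge16$, the test \eqref{eq:test} reads $2\alpha-20\le\delta\alpha/2$, which fails. The value $\alpha=8$ is accepted. Thus $x^1=2$, and neither the run nor $R_0$ and $\kappa$ depend on $j$.

The gradient is constant on $[2,10]$, so the definition in \cite{CKSG} gives $L^1=0$. At $k=1$, the bound \eqref{eq:claim} becomes $800/2^j$, which tends to zero with $j$ even after multiplication by $\kappa$. Yet the gap is at least $f_1(2)-f_1(0)=3/2$.

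\subsection{The single-pass rule can diverge (C3)}\label{sec:ex3}
An agent that accepts one stepsize may reject a smaller one, because $a_i^k(0)\ne x_i^k$ in general. We use this to violate statement (a). We first prescribe an unbounded trajectory, and then construct losses that produce it.

\textit{1. Data:} Let $m=4$ and $d=8$, and let $r$ be the indicator function of the nonnegative orthant. Fix $\rho=10^3$ and a sufficiently small $\varepsilon>0$. All constants in $\mathcal O(\cdot)$ are absolute. With $C$ the adjacency matrix of the cycle $1,2,3,4$, put $W=\frac{1+\varepsilon}2I+\frac{1-\varepsilon}4C$. Assumption~\ref{ass:W} holds for $\frac{1-\varepsilon}2<c<\frac12$. Let $\sigma=(1,-1,1,-1)^\top$, $n=\mathbf 1+2\sigma$, and
\[
B=-\frac1{20}\begin{bmatrix}0&7&3&7\\0&0&0&15\\3&7&0&7\\0&15&0&0\end{bmatrix},\quad
Q=\begin{bmatrix}I_2&-I_2\\-I_2&I_2\end{bmatrix}.
\]
We have $W\sigma=\varepsilon\sigma$, and the other eigenvalues of $W$ exceed $1/2$. Direct computation gives
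\begin{equation}\label{eq:ids}
\begin{gathered}
W^{-1}=\tfrac1{4\varepsilon}\sigma\sigma^\top+\mathcal O(1),\qquad Qn=Q^\top\sigma=0,\\
Bn=\tfrac12\mathbf 1-\tfrac14\sigma,\qquad B^\top\sigma=-\tfrac1{20}n .
\end{gathered}
\end{equation}

\textit{2. Trajectory:} Let $[U,U']_k$ denote $[U,U']$ for even $k$ and $[U',U]$ for odd $k$. Put $n_k^\top:=[n^\top,0]_k$, so that $n_k\in\R^8$ and $\|n_k\|=\sqrt{20}$. We prescribe
\begin{equation}\label{eq:orbit}
\X^k=\rho^k[I,0]_k,\qquad\T_{\A,1}^{k+1}=\rho^k[B,\rho Q]_k .
\end{equation}
This agrees with the first two updates in \eqref{eq:dec}. Indeed, the proximal map takes positive parts, and by induction both blocks of $\Sub_1^k$ are entrywise nonpositive with zero diagonal.

By \eqref{eq:trial}, the gradient $\nabla F(\X^k)$ has to equal
\[
\mathbf G^k:=(\X^k-W^{-1}\T_{\A,1}^{k+1})/\alpha^k-\Sub_1^k-\D^k .
\]
Define $\alpha^k$, $\mathbf G^k$, $\Sub_1^{k+1}$, and $\D^{k+1}$ recursively, using \eqref{eq:dec} with $\mathbf G^k$ as the gradient. Choose $\alpha^{k-1}/\alpha^k\ge8$ to be a power of two so large that $\alpha^k\|\Sub_1^k+\D^k\|\le1$. One more upper bound on $\alpha^k$ is imposed in step 3.

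Let $g_i^k$ be the rows of $\mathbf G^k$. Put $\mu_k:=\rho^{2k}/(80\varepsilon\alpha^k)$ and $\ell_i^k(x):=\ip{g_i^k}{x}-\mu_k/8$. By \eqref{eq:ids},
\begin{equation}\label{eq:ell}
\ell_i^k(\rho^kz)=\mu_k\big(\sigma_i\ip{n_k}{z}-\tfrac18+\mathcal O(\varepsilon\|z\|)\big).
\end{equation}
In particular, $\ell_i^k<0$ on the ball of radius $\rho^k/40$ about the origin. For $\beta\ge1$, we have $\Tr^k(\beta\alpha^k)=(1-\beta)W\X^k+\beta\T_{\A,1}^{k+1}$. Hence $z=\rho^{-k}a_i^k(\beta\alpha^k)$ satisfies
\begin{equation}\label{eq:z}
\begin{gathered}
\ip{n_k}{z}=1-\beta(2+\sigma_i)/4+\mathcal O(\varepsilon\beta),\\
\ip{n_{k+1}}{z}=0,\qquad\|z\|\le2\rho\beta .
\end{gathered}
\end{equation}

\textit{3. Losses:} Let $\beta_i=1$ for odd $i$ and $\beta_i=8$ for even $i$. Let $\Omega_i^k$ be the union of the closed balls of radius $10^{-3}$ about $x_i^k$ and $a_i^k(\beta_i\alpha^k)$. This set does not depend on the choice of $\alpha^k$. At both centers $x$, we have $\sigma_i\ip{n_k}{\rho^{-k}x}\ge\frac14-\mathcal O(\varepsilon)$ and $\ip{n_{k+1}}{x}=0$. By \eqref{eq:ell}, $\ell_i^k\ge\mu_k/10$ and $\ell_i^{k+1}<0$ on $\Omega_i^k$. For $j\ge k+2$ we also have $\ell_i^j<0$ there, because $16\rho^{k+1}+1<\rho^j/40$. Finally, we take $\alpha^k$ so small that $\mu_k/10>\ell_i^j$ on $\Omega_i^k$ for all $i$ and all $j<k$.

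The function $h_i:=\max\{0,\sup_j\ell_i^j\}$ is locally a finite maximum of affine functions. It vanishes on the ball of radius $1/40$, and it equals $\ell_i^k$ on $\Omega_i^k$. Let $f_i$ be the convolution of $h_i$ with a smooth, even probability density supported in the ball of radius $10^{-3}$. Then $f_i$ is convex and $C^\infty$, $f_i(0)=0$, and $f_i\ge\max\{0,\ell_i^k\}$. Moreover, $f_i=\ell_i^k$ at both centers of $\Omega_i^k$. Consequently $\nabla f_i(x_i^k)=g_i^k$.

\textit{4. Line search:} The left side of \eqref{eq:test} equals $f_i(y)-\ell_i^k(y)$. It vanishes for the stepsize $\beta_i\alpha^k$, which agent $i$ therefore accepts. Now let $i$ be odd, and consider a stepsize $\beta\alpha^k$ with $\beta\ge2$. By \eqref{eq:ell}--\eqref{eq:z}, the left side is at least
\[
-\ell_i^k(y)=\mu_k\big(\tfrac34\beta-\tfrac78+\mathcal O(\varepsilon\beta)\big)\ge\mu_k\beta/4 .
\]
The right side is $\mathcal O(\beta\rho^{2k}/\alpha^k)=\mathcal O(\varepsilon\beta\mu_k)$, so this stepsize is rejected. Thus the odd agents return $\alpha^k$, and the even agents return at least $8\alpha^k$. The single-pass rule selects $\alpha^k$ at every iteration, and it generates the unbounded sequence \eqref{eq:orbit}.

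\end{document}
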